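# A Short Proof of the Convergence of Three-term Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the global convergence theorem of Dai and Yuan for general three-term conjugate gradient methods. The objective is bounded below and has a Lipschitz gradient on the initial level set. The method uses descent directions and strong Wolfe line searches, and its restart term obeys Dai and Yuan's two bounds. Under these conditions, two consecutive steps reduce the objective by at least a constant times $\min\{\|g_k\|^2,\|g_k\|^4/\|d_k\|^2\}$, and the theorem follows from a telescoping sum. The same approach gives their other convergence criteria, two of them with an amended sign condition.

**Key words:** unconstrained optimization, three-term conjugate gradient method, strong Wolfe line search, global convergence.

**AMS classification:** 65K05, 90C30.

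## 1. Introduction

Line search methods for the problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

start from a point $x_1$ and generate

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0. \tag{1.2}$$

Write $g_k$ for the gradient of $f$ at $x_k$, and $\|\cdot\|$ for the Euclidean norm. A three-term conjugate gradient method takes $d_1=-g_1$ and

$$d_k=-g_k+\beta_kd_{k-1}+\gamma_kd_{t(p)},\qquad t(p)<k\le t(p+1), \tag{1.3}$$

where $\beta_k,\gamma_k$ are real numbers and $1=t(1)<t(2)<\cdots$ are the restart indices. If the $p$-th restart is the last, then $t(p+1)=\infty$. The choice $\gamma_k=0$ gives the usual two-term methods. The third term is due to Beale [1], and Powell [8] supplied practical restart tests for it.

Deng and Li [6] proved convergence for three-term methods of Fletcher–Reeves type. For two-term descent methods with strong Wolfe line searches and arbitrary $\beta_k$, Dai, Han, Liu, Sun, Yin and Yuan [3, Theorem 2.3] showed that $\sum\|g_k\|^4/\|d_k\|^2=\infty$ forces $\liminf\|g_k\|=0$. Dai and Yuan [4, Theorem 3.1] extended this to (1.3) under two bounds on the third term, stated below as (3.1) and (3.2). This extension is the main theorem of [4], and we know of no other proof of it. The argument there quotes Zoutendijk's lemma and estimates $\|g_k\|^2/\|d_k\|$. That quantity reappears on the right of the estimate and must be absorbed on the left, which is possible only for large $k$ and with the gradients bounded away from zero.

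We avoid this by measuring every vector against $\max\{\|d_k\|,\|g_k\|\}$. Under the same hypotheses on the function, the line search and the third term, this gives directly a constant $c>0$ such that

$$f(x_{k-1})-f(x_{k+1})\ \ge\ c\,\min\left\{\|g_k\|^2,\ \frac{\|g_k\|^4}{\|d_k\|^2}\right\}\qquad\text{for every }k\ge2. \tag{1.4}$$

The left sides have a finite sum, and the theorem follows. The whole proof consists of Lemma 2.2 and the two paragraphs after Theorem 3.1, and it quotes no other result.

The simplification lies in (1.4) and the normalization that produces it. The calculation in Lemma 2.2 is the classical one of Wolfe [9] and Zoutendijk [10]. The use of two consecutive iterations comes from [3], and both the norm and the inner product with $g_k$ are already applied to (1.3) in [4]. In vector optimization, Lucambio Pérez and Prudente [7, Lemma 4.2] have also bounded slopes along the previous direction in terms of the decrease of the objective.

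## 2. Preliminaries

We suppose that $g_k\neq0$ for all $k$, since the method stops at a stationary point.

**Assumption 2.1** *(i) $f$ has a finite lower bound $f_*$ on $\mathcal L=\{x: f(x)\le f(x_1)\}$. (ii) $f$ is differentiable near $\mathcal L$, and for some $L>0$ its gradient $g$ satisfies*

$$\|g(x)-g(y)\|\le L\|x-y\|,\qquad x,y\in\mathcal L. \tag{2.1}$$

In [4] the set $\mathcal L$ is required to be bounded, which for a continuous objective implies (i).

Throughout, each $d_k$ is a descent direction, that is, $g_k^Td_k<0$, and each $\alpha_k$ satisfies the strong Wolfe conditions

$$f(x_k)-f(x_{k+1})\ge\delta\alpha_k|g_k^Td_k|, \tag{2.2}$$

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{2.3}$$

with fixed $0<\delta<\sigma<1$. Put $x_0=x_1$ and

$$K=\frac{L}{\delta(1-\sigma)},\qquad \varepsilon_k=\sqrt{K\,[f(x_{k-1})-f(x_{k+1})]}.$$

The next lemma says that $\varepsilon_k$ bounds the slope of $f$ at $x_k$ along both the incoming and the outgoing search line.

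**Lemma 2.2** *Let Assumption 2.1 hold, and let (1.2) use descent directions and steplengths satisfying (2.2)–(2.3). Then $\sum\varepsilon_k^2<\infty$, and for all $k\ge1$,*

$$|g_k^Td_k|\le\varepsilon_k\|d_k\|,\qquad |g_{k+1}^Td_k|\le\varepsilon_{k+1}\|d_k\|. \tag{2.4}$$

**Proof** By (2.2) the values $f(x_k)$ decrease. Hence the iterates stay in $\mathcal L$, and $\sum\varepsilon_k^2$ telescopes to at most $2K[f(x_1)-f_*]$. By (2.3) and (2.1),

$$(1-\sigma)|g_k^Td_k|\le(g_{k+1}-g_k)^Td_k\le L\alpha_k\|d_k\|^2 .$$

Eliminating $\alpha_k$ with (2.2) gives $(g_k^Td_k)^2\le K[f(x_k)-f(x_{k+1})]\,\|d_k\|^2$. The coefficient of $\|d_k\|^2$ is at most $\varepsilon_k^2$ and at most $\varepsilon_{k+1}^2$. Since $|g_{k+1}^Td_k|\le|g_k^Td_k|$, both bounds follow. $\square$

## 3. Convergence of the method (1.3)

We begin with the main theorem. It is stated in [4] for bounded $\mathcal L$ and exponents $q\in[0,4]$.

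**Theorem 3.1** *Let Assumption 2.1 hold, and let the method (1.2)–(1.3) use descent directions and steplengths satisfying (2.2)–(2.3). Suppose there are constants $\sigma_1,\sigma_2>0$ such that, for all $k\ge2$,*

$$\|\gamma_kd_{t(p)}\|\le\sigma_1\|g_k\|, \tag{3.1}$$

$$|\gamma_kg_k^Td_{t(p)}|\le\sigma_2|\beta_kg_k^Td_{k-1}|. \tag{3.2}$$

*If, for some $q\le4$,*

$$\sum_{k\ge1}\frac{\|g_k\|^q}{\|d_k\|^2}=\infty, \tag{3.3}$$

*then*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.4}$$

**Proof** Let $k\ge2$ and $m_k=\max\{\|d_k\|,\|g_k\|\}$. By (1.3) and (3.1), $\|\beta_kd_{k-1}\|\le(2+\sigma_1)m_k$. Taking the inner product of (1.3) with $g_k$, and using first (3.2) and then (2.4), we get

$$\|g_k\|^2\le|g_k^Td_k|+(1+\sigma_2)|\beta_kg_k^Td_{k-1}|\le C\varepsilon_km_k, \tag{3.5}$$

where $C=1+(1+\sigma_2)(2+\sigma_1)$. Thus, for each $k\ge 2$,

$$\text{either}\quad\|g_k\|\le C\varepsilon_k\qquad\text{or}\qquad\|g_k\|^4/\|d_k\|^2\le C^2\varepsilon_k^2 .$$

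If (3.4) fails, then $\|g_k\|\ge\mu>0$ for all $k$. Since $\varepsilon_k\to0$, the first alternative occurs only finitely often. The second bounds the $k$-th term of (3.3) by $\mu^{q-4}C^2\varepsilon_k^2$, so the series converges. This is a contradiction. $\square$

The two alternatives together are inequality (1.4), with $c=1/(KC^2)$.

The rest of this section treats the other results of [4], in their original order. The first two are immediate.

**Theorem 3.2** *Theorem 3.1 remains true if (3.2) is replaced by the requirement $\sigma_1<1$.*

**Proof** By (3.1), $|\gamma_kg_k^Td_{t(p)}|\le\sigma_1\|g_k\|^2$. Hence (3.5) is replaced by

$$(1-\sigma_1)\|g_k\|^2\le|g_k^Td_k|+|\beta_kg_k^Td_{k-1}|\le(3+\sigma_1)\varepsilon_km_k,$$

and only the constant $C$ changes. $\square$

**Corollary 3.3** *In Theorems 3.1 and 3.2, condition (3.3) may be replaced by $\sum|g_k^Td_k|^r/\|d_k\|^2=\infty$ for some $r\in[0,2]$.*

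**Proof** As in [4], use $|g_k^Td_k|^r\le1+(g_k^Td_k)^2$. By (2.4), the $k$-th term is at most $\|d_k\|^{-2}+\varepsilon_k^2$, so (3.3) holds with $q=0$. $\square$

The next criterion replaces (3.3) by a bound on products of the $\beta_k$. For two-term methods, criteria of this kind are given in [5] and [2]. Condition (3.6) is printed in [4, (3.20)] with $d_k$ in place of $d_{k-1}$. The proof there uses the form below, which is the only one we treat. We do not need the lemma on divergent series quoted in [4].

**Theorem 3.4** *Assume the hypotheses of Theorem 3.1 other than (3.3), and suppose that*

$$\beta_k\gamma_kd_{k-1}^Td_{t(p)}\le0\qquad\text{for all }k\ge2. \tag{3.6}$$

*If $\liminf_{k\to\infty}\prod_{j=l}^k|\beta_j|<\infty$ for every $l\ge2$, then (3.4) holds.*

**Proof** Suppose that (3.4) fails. By Theorem 3.1, the series (3.3) converges for $q=0$ and for $q=2$. Hence $\|d_k\|\to\infty$, and the numbers

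$$\eta_k=\varepsilon_k^2+\frac{1+\sigma_1^2\|g_k\|^2}{\|d_k\|^2}$$

have a finite sum. By (1.3), (3.6) and (3.1), we have $\|d_k+g_k\|^2\le\beta_k^2\|d_{k-1}\|^2+\sigma_1^2\|g_k\|^2$. By (2.4), we have $2|g_k^Td_k|\le1+\varepsilon_k^2\|d_k\|^2$. Together these give

$$\beta_k^2\|d_{k-1}\|^2\ge(1-\eta_k)\|d_k\|^2 .$$

Choose $l\ge2$ with $\sum_{j\ge l}\eta_j\le\frac12$, so that $\prod_{j=l}^k(1-\eta_j)\ge\frac12$. Then

$$\prod_{j=l}^k\beta_j^2\ge\frac{\|d_k\|^2}{2\|d_{l-1}\|^2}\to\infty,$$

contrary to the hypothesis. $\square$

Finally, restart tests can take the place of (3.1) and (3.2). In [4, Theorem 3.5] the angle test is applied to $d_{k-1}$ and $d_{t(p)}$. We apply it to $\beta_kd_{k-1}$ and $\gamma_kd_{t(p)}$, which is the same test when $\beta_k\gamma_k>0$. Section 4 shows that the signs cannot be ignored.

**Theorem 3.5** *Let Assumption 2.1 hold, and let the method (1.2)–(1.3) use descent directions and steplengths satisfying (2.2)–(2.3), with $t(p+1)-t(p)\le n$ for all $p$. Put $u_k=\beta_kd_{k-1}$ and $v_k=\gamma_kd_{t(p)}$. Suppose there are constants $c_2\in(0,1)$ and $\sigma_3>0$ such that, whenever $\gamma_k\ne0$,*

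$$u_k^Tv_k\ge-c_2\|u_k\|\|v_k\|,\qquad |g_k^Td_{t(p)}|\le\sigma_3|g_{t(p)}^Td_{t(p)}|. \tag{3.7}$$

*If (3.3) holds for some $q\le4$, then (3.4) holds.*

**Proof** With $m_k$ as before, the first test gives

$$(1-c_2)(\|u_k\|^2+\|v_k\|^2)\le\|u_k+v_k\|^2=\|d_k+g_k\|^2\le4m_k^2 .$$

So $\|u_k\|$ and $\|v_k\|$ are at most $Bm_k$, where $B=2/\sqrt{1-c_2}$. By the second test and (2.4),

$$\|g_k\|^2\le|g_k^Td_k|+|g_k^Tu_k|+|g_k^Tv_k|\le\big[(1+B)\varepsilon_k+\sigma_3B\varepsilon_{t(p)}\big]m_k .$$

The bracket is square summable over $k$, because each $p$ belongs to at most $n$ values of $k$. The proof of Theorem 3.1 now applies with this bracket in place of $C\varepsilon_k$. $\square$

## 4. Some discussions

Inequality (1.4) needs neither (3.3) nor a lower bound on the gradients. Summing it shows that, under the remaining hypotheses of Theorem 3.1,

$$\sum_{k\ge2}\min\left\{\|g_k\|^2,\ \frac{\|g_k\|^4}{\|d_k\|^2}\right\}\le2KC^2\,[f(x_1)-f_*]. \tag{4.1}$$

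In particular, if $\|d_k\|/\|g_k\|$ is also bounded, then $\sum\|g_k\|^2<\infty$, although no sufficient descent condition has been imposed.

The minimum in (4.1) cannot be replaced by its second entry. Take $f(x)=x^2/2$ on the line, $x_k=\sigma^{k-1}$, $d_k=-x_k^2$, $\gamma_k=0$ and $\beta_k=(d_k+g_k)/d_{k-1}$. The steps satisfy (2.2)–(2.3), yet $\|g_k\|^4/\|d_k\|^2=1$ for all $k$. This explains why an estimate normalized by $\|d_k\|$ alone carries an extra term, while one normalized by $m_k$ does not.

The last example shows that Theorem 3.5 fails if the angle test ignores the signs of $\beta_k$ and $\gamma_k$. Let $n=2$, $t(p)=2p-1$ and $f(x)=\frac12x^TAx$ with $A$ symmetric positive definite. Start from $x_1\neq0$ that is not an eigenvector of $A$, so that $x_2\ne0$. Use exact line searches, which satisfy (2.2)–(2.3) when $\delta\le\frac12$. For $k\ge2$, search along $\hat d_k=-g_k+b_kd_{k-1}$ with $b_k>0$. As $b_k\to\infty$ the step tends to zero, and $g_k^Td_{k-1}=0$, so $b_k$ can be chosen with

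$$\|x_{k+1}-x_k\|\le2^{-k}\|x_2\|,\qquad |g_{k+1}^Td_{k-1}|\le\sigma_3|g_{k-1}^Td_{k-1}|.$$

Set $d_k=\hat d_k$ for even $k$ and $d_k=\hat d_k/\|\hat d_k\|$ for odd $k$. The odd directions have the form (1.3), because $d_{k-1}$ and $d_{k-2}$ span the plane. At every step $d_{k-1}^Td_{t(p)}>0$ and the second test in (3.7) holds. Moreover $\sum\|d_k\|^{-2}=\infty$. But $\|x_k\|\ge\|x_2\|/2$ for all $k\ge2$, so (3.4) fails. This does not affect the main theorem of [4], which is proved in full above.
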